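# Sample average approximation of two-stage stochastic equilibrium problems: a corrected convergence theorem with an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives an elementary proof of a corrected form of Zhang and Xu's theorem on uniform convergence of sampled Clarke gradients. The exponential part is proved under their Lipschitz, calmness, continuity and regularity conditions, with an explicit exponent and without bounded support. The almost sure part is false as printed. We give a counterexample, and prove that part under the equicontinuity condition which the original argument uses but the statement omits. The only probabilistic tools are the scalar strong law of large numbers and Hoeffding's inequality.

**Keywords:** stochastic equilibrium problems; sample average approximation; Clarke generalized gradient; Nash stationary point

**AMS Subject Classifications:** 90C15; 91A15; 49J52

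## 1. Introduction

Zhang and Xu [18] studied the sample average approximation (SAA) of a two-stage stochastic equilibrium problem with equilibrium constraints (SEPEC). Their main result [18, Theorem 4.1] compares the players' sampled and true Clarke gradients uniformly over a compact set. Part (i) asserts almost sure convergence in the Hausdorff distance when the value functions have a bounded Lipschitz modulus. Part (ii) gives an exponential bound on the one-sided deviation under further conditions. We seek a simpler proof, but one qualification is necessary: *part (i) is false as printed*. Its proof invokes [18, Lemma 4.1], whose continuity hypothesis on difference quotients does not follow from the assumptions of the theorem.

We first recall the related work. Shapiro and Xu [12] proved uniform laws for enlarged subdifferentials. Ruan [10] obtained laws without enlargement for certain convex-composite functions, and Le [7] established graphical convergence of set-valued integrals under weak perturbations of the distribution. Tian and Royset [14] showed that a bounded Lipschitz modulus guarantees neither convergence of Clarke gradients nor consistency of stationary points. The discovery of this obstruction is theirs. Their integrands depend discontinuously on the random variable, so we supply a jointly Lipschitz example which fits the SEPEC model.

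The closest proofs are the following. For part (i), Zhang and Xu follow Liu, Xu and Lin [8] and appeal to weak convergence of empirical measures, uniformly over difference quotients. More recently, Tian and Royset [15] proved convergence in the Lipschitz pseudometric, and hence of subdifferentials, under separability or definability. Their separable case, which allows an integrable modulus, requires measurability in a Banach space of Lipschitz functions, a strong law in that space and the identification of a Bochner integral. For part (ii), Zhang and Xu use Aumann integrals, Clarke's interchange theorem and, for the decisive estimate, the uniform large deviation theorem of Sun and Xu [13].

The proof below uses none of these results. For part (i), with equicontinuity added, we bound the error by the errors in the frequencies of countably many cells. For part (ii), we truncate the calmness bound at the Lipschitz constant. This produces finitely many bounded majorants, to which Hoeffding's inequality applies directly. Neither a moment condition on the calmness modulus nor bounded support is then needed.

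The devices themselves are classical. Partitions for equicontinuous families go back to Ranga Rao [9], and the treatment of cell frequencies is Scheffé's [11]. Local majorants and finite covers come from Wald [16], Blum [1] and DeHardt [4]; see also [5, Chapter 16]. The comparison of gradients through difference quotients appears in [8,15,18].

Section 2 states the model and the hypotheses. Section 3 explains by two examples why corrections are needed. Section 4 contains the proofs, and Section 5 concludes.

We use Euclidean norms. The closed ball with centre $x$ and radius $r$ is $B(x,r)$, the distance from $x$ to a set $D$ is $d(x,D)$, and $t_+:=\max\{t,0\}$. For nonempty compact sets,
$$\mathbb D(D_1,D_2):=\sup_{x\in D_1}d(x,D_2),\qquad \mathbb H(D_1,D_2):=\max\{\mathbb D(D_1,D_2),\mathbb D(D_2,D_1)\}.$$
For a set not known to be measurable, Prob means outer probability.

## 2. The model

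Player $i\in\{1,\dots,M\}$ chooses $x_i$ in a nonempty closed convex set $X_i\subset\mathbb R^{m_i}$. Write $x=(x_i,x_{-i})\in X:=X_1\times\cdots\times X_M$. A random vector $\xi$ has distribution $P$ and support $\Xi\subset\mathbb R^d$. The second-stage response $y(x,\xi)$ solves
$$0\in H(x,y,\xi)+\mathcal N_Q(y),$$
where $\mathcal N_Q$ is the normal cone to a nonempty closed convex set $Q$. The response is unique under condition (b) below. Player $i$ pays $v_i(x,\xi):=f_i(x,y(x,\xi),\xi)$, where $f_i$ is Lipschitz. As in [18], $v_i(x,\cdot)$ is measurable and integrable.

### 2.1. Stationarity conditions

Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, and let $P_N$ be the empirical distribution of the first $N$. Thus $Pg=\mathbb E[g(\xi)]$ and $P_Ng=\frac1N\sum_{n=1}^Ng(\xi^n)$. The true and sampled objectives are
$$\vartheta_i(x):=Pv_i(x,\cdot),\qquad \vartheta_i^N(x):=P_Nv_i(x,\cdot).$$

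For a function $h$ with Lipschitz modulus $C$ near $a$, the Clarke derivative and gradient are
$$h^\circ(a;u):=\limsup_{a'\to a,\ \tau\downarrow0}\frac{h(a'+\tau u)-h(a')}{\tau},\qquad \partial h(a):=\{\zeta:\zeta^Tu\le h^\circ(a;u)\ \text{for all }u\}.$$
By [3, Proposition 2.1.2], $\partial h(a)$ is a nonempty compact convex subset of $B(0,C)$, and
$$h^\circ(a;u)=\max_{\zeta\in\partial h(a)}\zeta^Tu.\tag{1}$$
The function is *regular* at $a$ if its one-sided directional derivatives exist there and equal $h^\circ(a;\cdot)$. For $v_i$, $\vartheta_i$ and $\vartheta_i^N$, these notions always refer to the variable $x_i$. Put
$$\mathcal A\vartheta(x):=\prod_{i=1}^M\partial_{x_i}\vartheta_i(x),\qquad \mathcal A\vartheta^N(x):=\prod_{i=1}^M\partial_{x_i}\vartheta_i^N(x),\qquad G_X(x):=\prod_{i=1}^M\mathcal N_{X_i}(x_i).$$
A point $x\in X$ is *Nash-C-stationary* if $0\in\mathcal A\vartheta(x)+G_X(x)$, and $X^*$ denotes the set of such points. An *SAA Nash-C-stationary point* $x^N$ satisfies the same inclusion with $\mathcal A\vartheta^N$.

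### 2.2. A discussion of the hypotheses

Fix a nonempty compact set $\mathcal X\subset X$. Let $Z_i:=\mathcal X\times\{u\in\mathbb R^{m_i}:\|u\|\le1\}$ and
$$\phi_{i,z}(\xi):=v_i^\circ(x,\xi;u)\quad\text{for }z=(x,u)\in Z_i.$$
The hypotheses of [18, Theorem 4.1], with their original labels, are as follows for each $i$.

**(a)** With probability one (w.p.1), the sequence $\{x^N\}$ lies in $\mathcal X$.

**(b)** $H$ is Lipschitz in $(x,\xi)$ uniformly in $y$, and uniformly strongly monotone in $y$. The function $f_i$ is Lipschitz in $(x_i,y)$ with an integrable modulus.

**(c)** There are $C,r>0$ such that $v_i(\cdot,x_{-i},\xi)$ has Lipschitz modulus $C$ on $B(x_i,r)$ for all $x\in\mathcal X$ and $\xi\in\Xi$.

**(d)** The map $z\mapsto P\phi_{i,z}$ is continuous on $Z_i$, and $\phi_{i,z}$ is *almost H-calm from above*. That is, for every $z\in Z_i$ and $p>0$ there are a measurable set $\Xi'$ with $P(\Xi')\le p$, a measurable $\kappa:\Xi\to[0,\infty)$ and $\gamma,\delta>0$ such that
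$$\phi_{i,z'}(\xi)\le\phi_{i,z}(\xi)+\kappa(\xi)\|z'-z\|^\gamma\quad\text{for }\xi\in\Xi\setminus\Xi',\ z'\in Z_i\cap B(z,\delta).\tag{2}$$

**(e)** For each $x\in\mathcal X$, the function $v_i(\cdot,x_{-i},\xi)$ is regular at $x_i$ for almost every $\xi$.

**(f)** $\Xi$ is bounded.

The radius in (c) makes explicit the neighbourhood needed to define Clarke gradients. We use (b) only to define $v_i$, and we never use (f). Under (c), $|\phi_{i,z}|\le C$. Moreover, $\phi_{i,z}$ is measurable, since its defining upper limit can be taken over rational $a'$ and $\tau$.

To state the missing hypothesis, let $\mathcal Q$ be the family of all difference quotients
$$q(\xi)=\frac{v_i(a,x_{-i},\xi)-v_i(b,x_{-i},\xi)}{\|a-b\|},$$
where $1\le i\le M$, $x\in\mathcal X$, and $a,b$ are distinct points of $B(x_i,r)$. Again $|q|\le C$.

**(g)** After decreasing $r$ if necessary, $\mathcal Q$ is equicontinuous at each point of $\Xi$.

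This is the continuity hypothesis of [18, Lemma 4.1] in the form in which the argument there uses it: continuity in $\xi$ is uniform over the quotients, and their base points range over a neighbourhood.

## 3. Counterexamples

In both examples $X_i=[-1,1]$, $Q=\mathbb R$ and $H(x,y,\xi)=y$, while $f_i=v_i$ does not depend on $y$. The formulae are jointly Lipschitz on the box $[-2,2]^M\times\Xi$, and we extend them to the whole space by composing with the projection onto this box. Hence (b), (c) and (f) hold.

### 3.1. An oscillating cost

Let $M=1$, let $\xi$ be uniform on $[1,2]$, and set
$$v(x,\xi):=x+x^2\sin(\xi/x),\qquad v(0,\xi):=0.$$
This is a randomized version of a textbook function [3, Example 2.2.3]. Its partial derivatives are bounded on the box. Its expectation
$$\vartheta(x)=x+x^3\big(\cos(1/x)-\cos(2/x)\big)$$
is continuously differentiable near $0$, so $\partial\vartheta(0)=\{1\}$.

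Fix any sample $\xi^1,\dots,\xi^N$. The bounded sequence $(\cos k\xi^n,\sin k\xi^n)_{n\le N}$, $k=1,2,\dots$, converges along a subsequence $k_j$, which we may choose so that $t_j:=k_{j+1}-k_j\to\infty$. Then $\cos(t_j\xi^n)\to1$ for every $n\le N$, and
$$(\vartheta^N)'(1/t_j)=1+\frac1N\sum_{n=1}^N\Big(\frac{2\sin(t_j\xi^n)}{t_j}-\xi^n\cos(t_j\xi^n)\Big)\longrightarrow1-\frac1N\sum_{n=1}^N\xi^n\le0.$$
Also $(\vartheta^N)'(0)=1$. The Clarke gradient is convex, has a closed graph and contains the derivative where that exists [3, Propositions 2.1.5 and 2.2.2]. Therefore $0\in\partial\vartheta^N(0)$, and
$$\mathbb D\big(\partial\vartheta^N(0),\partial\vartheta(0)\big)\ge1\quad\text{for every }N\text{ and every sample}.$$
The points $x^N=0$ are SAA stationary and satisfy (a), but $0\notin X^*$. This disproves [18, Theorem 4.1(i)] and the first assertion of [18, Theorem 4.2].

Taking $\mathcal X=\{0\}$ shows two more things. The quotients $(v(\tau u,\xi)-v(0,\xi))/\tau$, $|u|\le1$, all have Lipschitz modulus $1$ in $\xi$, so the base points in (g) cannot be restricted to $\mathcal X$. Also, $v^\circ(0,\xi;u)=u+\xi|u|$ satisfies (d), so (e) cannot be dropped from the exponential bound.

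### 3.2. Dependence on a rival's decision

Let $M=2$, $\mathcal X=X$, let $\xi$ be uniform on $[-1,1]$, and set
$$v_1(x,\xi):=(x_1-|x_2|)_+-(-x_1-|x_2|)_+,\qquad v_2(x,\xi):=(x_2-\xi)^2.$$
For $r=1$, all quotients have Lipschitz modulus $2$ in $\xi$, so (g) holds. Let $x^N:=(0,\frac1N\sum_n\xi^n)$. W.p.1 we have $x_2^N\ne0$, so $v_1(\cdot,x_2^N,\xi)$ vanishes near $0$ and $x^N$ is SAA Nash-C-stationary. However, $x^N\to(0,0)$ w.p.1, and $(0,0)\notin X^*$ because $\vartheta_1(x_1,0)=x_1$.

Thus (g) alone does not give consistency of stationary points in a game. The reason is that the graph of $\mathcal A\vartheta$ need not be closed.

## 4. Sample average approximation

### 4.1. Uniform convergence of the gradients

We use Hoeffding's inequality [6, Theorem 2]: for measurable $g:\Xi\to[-C,C]$ and $t>0$,
$$\operatorname{Prob}\{P_Ng-Pg\ge t\}\le e^{-Nt^2/(2C^2)}.\tag{3}$$
We also need one half of Hörmander's formula [2, Theorem II-18], which we prove directly.

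**Lemma 4.1** *Assume* (b) *and* (c), *and let $x\in\mathcal X$ and $\alpha\ge0$. If $(\vartheta_i^N)^\circ(x;u)\le\vartheta_i^\circ(x;u)+\alpha$ for all $i$ and all unit vectors $u$, then*
$$\mathbb D(\mathcal A\vartheta^N(x),\mathcal A\vartheta(x))\le\sqrt M\,\alpha.$$
*The same holds with $\vartheta^N$ and $\vartheta$ interchanged.*

*Proof* Let $a\in\partial_{x_i}\vartheta_i^N(x)$, and let $b$ be its projection onto $\partial_{x_i}\vartheta_i(x)$. If $a\ne b$, put $u:=(a-b)/\|a-b\|$. Then $b$ maximizes $\zeta^Tu$ over $\zeta\in\partial_{x_i}\vartheta_i(x)$, so (1) gives
$$\|a-b\|=a^Tu-b^Tu\le(\vartheta_i^N)^\circ(x;u)-\vartheta_i^\circ(x;u)\le\alpha.$$
Now square and sum over $i$. The interchanged statement has the same proof. ∎

**Theorem 4.1** *Assume* (b) *and* (c).

(i) *If* (g) *holds, then w.p.1*
$$\lim_{N\to\infty}\ \sup_{x\in\mathcal X}\mathbb H(\mathcal A\vartheta^N(x),\mathcal A\vartheta(x))=0.\tag{4}$$

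(ii) *If* (d) *and* (e) *hold, with or without* (g), *then for every $\epsilon>0$ there is a constant $K(\epsilon)$ such that, for all $N\ge1$,*
$$\operatorname{Prob}\Big\{\sup_{x\in\mathcal X}\mathbb D(\mathcal A\vartheta^N(x),\mathcal A\vartheta(x))\ge\epsilon\Big\}\le K(\epsilon)\exp\Big(-\frac{N\epsilon^2}{8MC^2}\Big).\tag{5}$$

*Proof* Part (i). Let $\Delta_N:=\sup_{q\in\mathcal Q}|P_Nq-Pq|$. For a unit vector $u$, the quotients defining $(\vartheta_i^N)^\circ(x;u)$ and $\vartheta_i^\circ(x;u)$ are $P_Nq$ and $Pq$ with the same $q\in\mathcal Q$. Their upper limits therefore differ by at most $\Delta_N$. By Lemma 4.1, the supremum in (4) is at most $\sqrt M\Delta_N$.

Fix $\eta>0$. By (g), each point of $\Xi$ has a relatively open neighbourhood on which every $q\in\mathcal Q$ varies by at most $\eta$. Countably many of these cover $\Xi$, and making them disjoint gives a Borel partition $\{A_j\}$. Replacing $q$ on each nonempty cell by one of its values there changes each of $P_Nq$ and $Pq$ by at most $\eta$. Hence
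$$\Delta_N\le2\eta+C\sum_j|P_N(A_j)-P(A_j)|=2\eta+2C\sum_j\big(P(A_j)-P_N(A_j)\big)_+,$$
where the equality holds because both measures have mass one. By the scalar strong law, w.p.1 every term of the last sum tends to zero. The $j$th term is at most $P(A_j)$, so the sum tends to zero by dominated convergence. Taking $\eta=1,\frac12,\frac13,\dots$ proves (4).

Part (ii). Let $z=(x,u)\in Z_i$. Fatou's lemma, applied to the bounded difference quotients along a sequence attaining the upper limit, gives
$$(\vartheta_i^N)^\circ(x;u)\le P_N\phi_{i,z},\qquad\vartheta_i^\circ(x;u)\le P\phi_{i,z}.\tag{6}$$
The second inequality is an equality, because (e) and bounded convergence give
$$P\phi_{i,z}=\lim_{\tau\downarrow0}\frac{\vartheta_i(x_i+\tau u,x_{-i})-\vartheta_i(x)}{\tau}\le\vartheta_i^\circ(x;u).\tag{7}$$

Put $\eta:=\epsilon/(2\sqrt M)$, and take $\Xi',\kappa,\gamma,\delta$ from (d) at $z$ with $p=\eta/(4C)$. For $0<\rho\le\delta$, define $g_\rho:\Xi\to[-C,C]$ by
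$$g_\rho:=\begin{cases}\min\{C,\ \phi_{i,z}+\kappa\rho^\gamma\}&\text{on }\Xi\setminus\Xi',\\ C&\text{on }\Xi'.\end{cases}$$
By bounded convergence, $\lim_{\rho\downarrow0}Pg_\rho\le P\phi_{i,z}+2Cp=P\phi_{i,z}+\eta/2$. Using (2) and the continuity of $z'\mapsto P\phi_{i,z'}$, we can therefore fix $\rho$ so small that
$$\phi_{i,z'}\le g_\rho\quad\text{and}\quad Pg_\rho\le P\phi_{i,z'}+\eta\qquad\text{for all }z'\in Z_i\cap B(z,\rho).\tag{8}$$

Finitely many such balls cover each compact set $Z_i$. Let $g^1,\dots,g^K$ be the corresponding functions for all the players together. By (6)–(8), for every $i$ and every $z=(x,u)\in Z_i$,
$$(\vartheta_i^N)^\circ(x;u)-\vartheta_i^\circ(x;u)\le P_N\phi_{i,z}-P\phi_{i,z}\le\eta+\max_{k\le K}(P_Ng^k-Pg^k)_+.$$
By Lemma 4.1, the event in (5) forces $P_Ng^k-Pg^k\ge\eta$ for some $k$. By (3), this has probability at most $Ke^{-N\eta^2/(2C^2)}$, which is (5). ∎

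Part (ii) contains [18, Theorem 4.1(ii)] in full. On full-dimensional sets its hypotheses also yield (4), without (g).

**Corollary 4.1** *Assume* (b)–(e), *and let $\mathcal X$ be the closure of its interior. Then* (5) *holds with $\mathbb H$ in place of $\mathbb D$, and* (4) *holds w.p.1.*

*Proof* A Lipschitz function is differentiable almost everywhere, by Rademacher's theorem. So the points $x$ at which $\vartheta_i(\cdot,x_{-i})$ is differentiable at $x_i$ are dense in $\mathcal X$. At these points, (6) and (7) give $\vartheta_i^\circ(x;u)+\vartheta_i^\circ(x;-u)=0$ for $\|u\|\le1$. Since $\vartheta_i^\circ(x;u)=P\phi_{i,(x,u)}$ is continuous, this identity holds throughout $\mathcal X$. By (1), $\mathcal A\vartheta(x)$ is a singleton, so the deviation in (5) equals the Hausdorff distance. The Borel–Cantelli lemma gives (4). ∎

### 4.2. Nash stationary points

We now deduce the corrected form of [18, Theorem 4.2]. The argument is the standard compactness argument for perturbed generalized equations; compare Xu [17].

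**Theorem 4.2** *Let $\{x^N\}$ be SAA Nash-C-stationary points, and assume* (a)–(c).

(i) *If* (g) *holds and $\mathcal A\vartheta$ has a closed graph over $\mathcal X$, then w.p.1 every accumulation point of $\{x^N\}$ lies in $X^*$. The graph condition is automatic when $M=1$.*

(ii) *If instead* (d) *and* (e) *hold, the same conclusion follows. Moreover, for every $\epsilon>0$ there are $c,\beta>0$ such that, for all $N\ge1$,*
$$\operatorname{Prob}\{d(x^N,X^*)\ge\epsilon\}\le ce^{-\beta N}.$$

*Proof* For $M=1$ the graph is closed by [3, Proposition 2.1.5]. It is also closed in case (ii), since $\partial_{x_i}\vartheta_i(x)$ is then defined by the inequalities $\zeta^Tu\le P\phi_{i,(x,u)}$, $\|u\|\le1$, whose right-hand sides are continuous. The graph of $G_X$ is closed and $\mathcal A\vartheta$ is bounded on $\mathcal X$. Hence $S:=X^*\cap\mathcal X$ is closed in both cases.

We claim that for every $\epsilon>0$ there is $\delta>0$ such that
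$$x\in\mathcal X,\quad d\big(0,\mathcal A\vartheta(x)+G_X(x)\big)<\delta\quad\Longrightarrow\quad d(x,S)<\epsilon,$$
where $d(x,\emptyset)=\infty$. Otherwise there are $\bar x^k\in\mathcal X$ with $d(\bar x^k,S)\ge\epsilon$, and $\zeta^k\in\mathcal A\vartheta(\bar x^k)$ and $w^k\in G_X(\bar x^k)$ with $\zeta^k+w^k\to0$. Along a subsequence, $(\bar x^k,\zeta^k,w^k)\to(\bar x,\zeta,-\zeta)$. The closed graphs give $\bar x\in S$, a contradiction.

Stationarity of $x^N$ implies
$$d\big(0,\mathcal A\vartheta(x^N)+G_X(x^N)\big)\le\mathbb D\big(\mathcal A\vartheta^N(x^N),\mathcal A\vartheta(x^N)\big).$$
Thus, outside the null set in (a), $d(x^N,S)\ge\epsilon$ forces $\sup_{x\in\mathcal X}\mathbb D(\mathcal A\vartheta^N(x),\mathcal A\vartheta(x))\ge\delta$. Part (i) now follows from (4). Part (ii) follows from (5), with $c=K(\delta)$ and $\beta=\delta^2/(8MC^2)$, and the Borel–Cantelli lemma. ∎

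**Remark 4.1** The proof of Theorem 4.1(i) uses (g) only to obtain the partition. For $M=1$, it therefore also gives (4) under (c) and the separability condition of [15, Assumption 3.3] on the closed $r$-neighbourhood of $\mathcal X$. Indeed, let $\{h_j\}$ be dense in the separable subspace given by that condition. Consider the sets of $\xi$ for which $v_1(\cdot,\xi)-h_j$ has Lipschitz modulus at most $\eta/2$. They are measurable, because the modulus is a supremum of countably many quotients. They cover $\Xi$ up to a null set, and every $q\in\mathcal Q$ varies by at most $\eta$ on each of them.

## 5. Concluding remarks

The exponential part of Zhang and Xu's theorem follows from a truncation, a finite cover and Hoeffding's inequality. It holds for every sample size and for unbounded support. The exponent in (5) depends only on $\epsilon$, $M$ and $C$. The dimension and the calmness data enter through $K(\epsilon)$, for which we give no quantitative bound.

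The almost sure part cannot hold under (a)–(c) alone. It holds under the equicontinuity condition (g), and also under (d) and (e) when $\mathcal X$ is the closure of its interior. We do not claim that either condition is necessary. The definability condition of [15] gives a different sufficient condition, which the present argument does not cover.
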